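# Random Cutoffs: Nearly Lossless Node Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for the continual release of graph statistics are private only when the input stream obeys a degree bound. Jain, Smith and Wagaman showed how to make any such algorithm $(\varepsilon,\delta)$-node-private on all insertion-only streams of length $T$, while preserving its behavior on streams of maximum degree $D$. With $\ell\approx\log(T/\delta)/\varepsilon$, their transformation raises the degree bound to $D+O(\ell)$. It divides the privacy budget by $\Theta(\ell)$ for a node-private base algorithm, and by $\Theta(D+\ell)$ for an edge-private one.

We reduce the first factor to $1+\gamma$, for any constant $\gamma>0$, keeping the degree bound $D+O(\ell)$ and the linear overhead. We also show that the additive term in the degree bound can be dropped. Degree $2D$ suffices with a factor of $O(\log^2(2+\ell/D))$. For edge-private base algorithms, degree exactly $D$ suffices with a factor of $O(D\log^2(2+\ell/D))$. The factor $1+\gamma$ extends to streams with edge deletions, at degree $D+O(\ell\log T)$. For constant $\varepsilon$ and polynomially small $\delta\le 1/T$, we obtain counts of edges, triangles, stars and connected components with error within $O((\log\log T)^2)$ of optimal, even for constant $D$.

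## 1 Introduction

In a social or contact network, one person's data is a node together with its edges. Node differential privacy (node-DP) [DMNS06, HLMJ09] hides all of this data at once. We study it under continual observation [DNPR10, CSS11], where the network changes over $T$ time steps and an answer is due after each one.

**Background: Removing a Degree Promise.** One node of high degree can change most graph statistics substantially. It is therefore easier to design a *$D'$-restricted* algorithm, which is private only among streams of maximum degree at most $D'$ [SLMVC18, FHO21]. Jain, Smith and Wagaman [JSW24, Theorem 4.1] turn any such *base algorithm* into one that is private on all insertion-only streams. On streams of maximum degree $D$, it reproduces the base algorithm's outputs with probability $1-\beta$.

A transformation of this kind has two costs. One is the degree $D'$ that the base algorithm must support. The other is the *loss* $B$: the base algorithm must run with privacy parameter $\varepsilon/B$. Error typically grows linearly in $B$ and polynomially in $D'$.

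### 1.1 Our Results

Table 1 summarizes our main result, Theorem 4.1. Here $\ell=\ln(2T/(\beta\delta))/\varepsilon$, and $\gamma\in(0,1]$ is arbitrary.

| Input | Base algorithm | Reference | Degree $D'$ | Loss $B$ |
|---|---|---|---|---|
| insertion-only | node-DP | [JSW24] | $D+O(\ell)$ | $\Theta(\ell)$ |
| static, $n$ nodes | node-DP | [ASSSU26] | $(1+o(1))D+\mathrm{polylog}(n)/\varepsilon^2$ | $2$ |
| insertion-only | node-DP | **this work** | $D+O(\ell/\gamma^2)$ | $1+\gamma$ |
| insertion-only | node-DP | **this work** | $2D$ | $O(\log^2(2+\ell/D))$ |
| insertion-only | edge-DP | [JSW24] | $D+O(\ell)$ | $\Theta(D+\ell)$ |
| insertion-only | edge-DP | **this work** | $D$ | $O(D\log^2(2+\ell/D))$ |
| fully dynamic | node-DP | **this work** | $D+O(\ell\log(2T)/\gamma^2)$ | $1+\gamma$ |

*Table 1: Transformations to $(\varepsilon,\delta)$-node-DP. The second row assumes $\delta=n^{-\Theta(1)}$.*

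**Nearly Lossless Transformations.** The third and sixth rows improve the two privacy statements of [JSW24, Theorem 4.1]. They also keep its linear time and space overhead. None of our parameters depends on the number of nodes.

**Tolerating Outliers.** If $\ell$ is replaced by $\ell+k$, the transformations keep answering when up to $k$ nodes exceed degree $D$, and they discard only edges at those nodes. In the fourth and sixth rows, this costs only a polylogarithmic factor in $k$.

**Graph Statistics.** Let $j=1$ for edges and connected components, $j=2$ for triangles, and $j=r$ for $r$-stars. The error bounds of [JSW24] contain the factor $D^j+\ell^j$. We replace it by $D^j\log^2(2+\ell/D)$ (Theorem 5.1).

We do not know whether constant loss is possible with $D'=O(D)$ when $D\ll\ell$. As in [JSW24], streams are fixed in advance and $\delta>0$.

### 1.2 Techniques

**Paying for the Expected Change.** The analysis of [JSW24] applies group privacy to every node that a newcomer $v$ might affect, and there can be $\Theta(\ell)$ of them. We give each node an independent random cutoff, beyond which its edges are discarded. Privacy then depends on the *sum of the total variation distances* by which $v$ moves the cutoffs (Lemma 4.2). If degree caps are uniform in a window of width $s$, each affected node contributes $1/s$, whatever the timing of the edges. A window of width $\Theta(\ell)$ therefore gives constant loss.

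**Damping Cascades.** When $D\ll\ell$ there is no room for such a window. We replace degrees by fractional loads, which discount edges at heavily loaded nodes. The influence of $v$ then moves through the graph as a conserved mass. It changes cutoffs only when it reaches a lightly loaded node, and each such arrival halves an upper bound on its concentration. Only a bounded number of nodes can pass it on, so it dies out after logarithmically many arrivals.

### 1.3 Related Work

Degree-bounding projections for node privacy originate in [BBDS13, KNRS13, DLL16], and a randomized truncation threshold already appears in [KNRS13]. We take our overall design from [JSW24]: an online projection guarded by an online Propose-Test-Release (PTR) test [DL09]. Hu, Ding and Dong [HDD25] give a related static reduction from node to edge privacy that also selects the degree bound.

The closest subsequent work is by Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASSSU26], who use random per-node cutoffs to obtain constant loss. They state their results for static graphs and note that the projection can be adapted to continual release. They make the cutoffs themselves $(\varepsilon,\delta)$-indistinguishable, which costs additive degree slack $\mathrm{polylog}(n)/\varepsilon^2$. Our cutoff distributions may be at constant statistical distance, and the base algorithm hides the difference. For $T=1$ and $\beta=\delta$, our slack is $O(\log(2/\delta)/\varepsilon)$. Their projection has the advantage that it never abstains.

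The single-node step in Lemma 4.2 is the usual argument for amplification by subsampling (see [BBG18]). The conserved mass is a fractional counterpart of the alternating paths of [DLL16].

### 1.4 Organization

Section 2 fixes notation. Section 3 defines and analyzes three projections. Section 4 proves the main theorem, and Section 5 applies it to graph statistics.

## 2 Preliminaries

A *graph stream* $S=(G_1,\dots,G_T)$ is a sequence of finite simple graphs on growing node sets, presented through updates. It is *insertion-only* if edges are never deleted. General streams are called *fully dynamic*. We write $S_{[t]}$ for the prefix of length $t$. An online algorithm applied to a prefix means its first $t$ outputs.

The *peak degree* of a node is its largest degree in any graph of the stream. A stream is *$(D,k)$-bounded* if at most $k$ nodes have peak degree above $D$. It is *$D$-bounded* if none do.

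In an insertion-only stream, the *position* of an edge is its arrival time followed by the sorted identifiers of its endpoints. Edges are processed in lexicographic order of position. Running times assume that edges are presented in this order, and that real arithmetic, sampling and dictionary operations have unit cost.

Let $S-v$ denote $S$ with the node $v$ and its edges removed at all times. The streams $S$ and $S-v$ are *node neighbors*. Two insertion-only streams are *edge neighbors* if they differ in one edge, one isolated node, or one node of degree one and its edge.

**Definition 2.1 (Privacy).** Write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with $X,X'$ exchanged. An online algorithm $A$ is *$(\varepsilon,\delta)$-node-DP* if its output sequences satisfy $A(S)\approx_{\varepsilon,\delta}A(S')$ for all node neighbors. It is *$D$-restricted* node-DP if this holds for $D$-bounded neighbors. Edge-DP is defined in the same way.

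These guarantees pass to prefixes, since a prefix can be continued with no updates. We use basic composition and group privacy. The latter says that a chain of $g$ neighbors gives $(g\varepsilon,ge^{g\varepsilon}\delta)$-indistinguishability. We also need two known results.

**Lemma 2.2 (Sparse vector; see [LSL17]).** Draw $Z\sim\mathrm{Lap}(2/\varepsilon_0)$ and $Z_1,\dots,Z_T\sim\mathrm{Lap}(4/\varepsilon_0)$ independently, and fix a threshold $c$. Let $\sigma$ be the first $t$ with $q_t+Z_t\ge c+Z$, or $T+1$ if there is none. If two sequences $(q_t)$ differ by at most $1$ in each entry, the resulting variables $\sigma$ are $(\varepsilon_0,0)$-indistinguishable.

**Lemma 2.3 ([BBDS13]; [JSW24, Theorem 3.3(1a) and its proof]).** Let $\Pi_D^{\rm BBDS}$ keep all nodes of an insertion-only stream, and keep each edge that is among the first $D$ edges at both of its endpoints. Adding one edge to the input changes at most three edges of the output.

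## 3 Projections with Random Cutoffs

A *cutoff vector* $\tau$ gives each node $u$ a cutoff $\tau_u$, possibly $\infty$. It defines a stream $S^\tau$ with the same nodes as $S$.

- For insertion-only streams, cutoffs are positions. An edge $\{u,w\}$ is kept if its position is strictly before both $\tau_u$ and $\tau_w$.
- For fully dynamic streams, cutoffs are times. An edge $\{u,w\}$ of $G_t$ is present at time $t$ if $t<\min(\tau_u,\tau_w)$.

In both cases,
$$S^\tau-u=(S-u)^\tau,\quad\text{and this stream does not depend on }\tau_u.\tag{1}$$

Each projection below outputs $S^\tau$, with $\tau$ drawn from a product distribution $\mu^S=\prod_u\mu_u^S$. All random choices are independent, and $x_+=\max(x,0)$.

**Algorithm 1 (Counting projection; insertion-only; integers $D_0,s\ge1$).** Each node $u$ draws $\theta_u$ uniformly from $\{D_0+1,\dots,D_0+s\}$. Its cutoff is the position of its $\theta_u$-th input edge. The degree bound is $D'=D_0+s$.

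**Algorithm 2 (Hazard projection; fully dynamic; parameters $D_0$ and $\rho>0$).** Let
$$h(d)=\min\Big\{1,\ \frac{(1+\rho)^{(d-D_0)_+}-1}{T}\Big\}.$$
At time $t$, each node $u$ that has no cutoff yet sets $\tau_u=t$ with probability $h(\deg_{G_t}u)$. The degree bound is $D'=D_0+\lceil\ln(T+1)/\ln(1+\rho)\rceil$, for which $h(D')=1$.

**Algorithm 3 (Load projection; insertion-only; integer $D\ge1$).** Let $\kappa=1/(6D)$ and $\psi(x)=e^{-\kappa(x-2D)_+}$. Each node $u$ starts with *load* $x_u=0$ and draws $\theta_u$ uniformly from the real interval $(D,2D)$. An arriving edge $e=\{u,w\}$ receives *weight*
$$f_e=\psi(x_u)\psi(x_w).$$
This weight is added to both loads, whether or not the edge is kept. The cutoff of $u$ is the position of the first edge after which $x_u>\theta_u$. The degree bound is $D'=2D$.

A cutoff that is never set equals $\infty$. All three algorithms are online, and none cuts off a node whose peak degree so far is at most $D_0$ (at most $D$, for Algorithm 3). Their outputs are always $D'$-bounded. For Algorithm 3, this holds because a kept edge has weight $1$ and leaves both loads below $2D$.

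The loads are deterministic. With $x_u$ denoting final loads, define
$$F(x)=\min\{1,(x-D)_+/D\},\qquad \Phi(S)=\sum_uF(x_u).$$
Thus $F$ is the distribution function of $\theta_u$, and $\Phi(S)$ is the expected number of nodes that are cut off.

### 3.1 Stability of the Projections

**Definition 3.1 (Drift).** Two product distributions $\mu,\nu$ on cutoff vectors for $S$ are *compatible* if $S^\tau$ is $D'$-bounded whenever $\tau_u\in\operatorname{supp}\mu_u\cup\operatorname{supp}\nu_u$ for every $u$.

Let $S=S'-v$. A projection has *drift at most $\Gamma$* on $(S,S')$ if there are product distributions $\mu^0,\dots,\mu^J$ such that $\mu^0=\mu^S$, $\mu^J=\prod_{u\ne v}\mu_u^{S'}$, consecutive distributions are compatible, and
$$\sum_{i=1}^J\sum_{u\neq v}\mathrm{TV}(\mu^{i-1}_u,\mu^i_u)\le\Gamma.$$

Compatibility ensures that a hybrid argument stays among the streams on which the base algorithm is private.

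**Theorem 3.2 (Stability).** Let $S=S'-v$ have length at most $T$.

1. If $S'$ is $(D_0,Q)$-bounded, the counting projection has drift at most $Q/s$.
2. If $S'$ is $(D_0,Q)$-bounded, the hazard projection has drift at most $2\rho Q$.
3. Suppose $S'$ is $\Delta$-bounded, where $\Delta\ge2D$. Put $R=\Delta/D$ and $W=3+6\ln R$. Then $|\Phi(S)-\Phi(S')|\le W$. If also $\Phi(S')\le QW$, the load projection has drift at most
$$(2+6\ln R)(H+3),\qquad\text{where } H=\big\lceil\log_2\big(2+2(Q+1)R^2/D\big)\big\rceil.$$

### 3.2 Proof of Stability for the Counting Projection

Take $J=1$. Whether $\tau_u$ comes from $\mu^S_u$ or $\mu_u^{S'}$, fewer than $D_0+s$ edges of $S$ at $u$ precede it. This gives compatibility.

A node of degree at most $D_0$ in $S'$ has cutoff $\infty$ in both streams. Consider one of the at most $Q$ remaining nodes $u\neq v$. List the positions of its edges in $S$ in order as $p_1,p_2,\dots$, and pad the list with copies of $\infty$. Then $\mu_u^S$ is uniform over the entries with indices $D_0+1,\dots,D_0+s$.

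Passing to $S'$ inserts at most one entry, so each index grows by at most one. The $s-1$ entries $p_{D_0+1},\dots,p_{D_0+s-1}$ therefore stay in the window. Hence $\mathrm{TV}(\mu_u^S,\mu_u^{S'})\le1/s$. ∎

### 3.3 Proof of Stability for the Hazard Projection

Again take $J=1$. Let $d_t$ and $d'_t\in\{d_t,d_t+1\}$ be the degrees of $u\ne v$ in the two streams. If $\tau_u$ lies in either support and $t<\tau_u$, then $h(d_t)<1$ or $h(d'_t)<1$. In both cases $d_t<D'$, which gives compatibility.

All but at most $Q$ nodes have cutoff $\infty$ in both streams. For the others, couple the two executions with uniform variables $U_t\in(0,1)$. Let $\tau$ be the first $t$ with $U_t\le h(d_t)$, and $\tau'$ the first $t$ with $U_t\le h(d'_t)$. The definition of $h$ gives $0\le h(d+1)-h(d)\le\rho h(d)+\rho/T$. Therefore
$$\Pr[\tau\ne\tau']=\sum_t\Pr[\tau'\ge t]\,\big(h(d'_t)-h(d_t)\big)\le\rho\sum_t\Pr[\tau'\ge t]\,h(d'_t)+\rho\le2\rho,$$
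since the last sum equals $\Pr[\tau'<\infty]$. ∎

### 3.4 Proof of Stability for the Load Projection

Put $M=2D+6D\ln R$, so that $W=1+M/D$. Let $f'_e$ denote the weights computed on $S'$.

We interpolate between the two executions. For $\lambda\in[0,1]$, *run $\lambda$* maintains loads on the nodes of $S$ and processes the edges of $S'$ in order. An *ordinary* edge, meaning an edge of $S$, is treated as in Algorithm 3. An edge $e=\{v,u\}$ adds $\lambda f'_e$ to $x_u$. By induction on positions, run $0$ produces the loads of $S$, and run $1$ produces the loads of $S'$ on all nodes other than $v$.

**Claim 3.3.** All loads are at most $M$, both in the execution on $S'$ and in every run $\lambda$. In particular, $\sum_{e\ni v}f'_e\le M$.

*Proof.* Track $Y=1/\psi(x_u)$, which starts at $1$. An edge weighted as in Algorithm 3 has weight at most $1/Y$. It multiplies $Y$ by at most $e^{\kappa/Y}\le1+2\kappa/Y$, so it adds at most $2\kappa$ to $Y$. In run $\lambda$, at most one further edge multiplies $Y$ by at most $e^\kappa$. Since $R\ge2$,
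$$Y\le e^{1/6}(1+2\kappa\Delta)=e^{1/6}(1+R/3)\le R.$$
This is equivalent to $x_u\le M$. ∎

**Influence as Mass.** Each load, at each position, is a Lipschitz function of $\lambda$. For almost every $\lambda$, all of these finitely many functions are differentiable, and those with value $D$ or $2D$ have derivative zero. (Points of a level set where the derivative is nonzero are isolated in that set, and hence countable.) Fix such a $\lambda$, and write $z_u=dx_u/d\lambda$.

Call a node *heavy* when its load exceeds $2D$, and *light* otherwise. At an edge, these terms refer to the loads just before it is processed. Let $\chi_u$ indicate that $u$ is heavy. An edge $e=\{v,u\}$ adds $f'_e$ to $z_u$. An ordinary edge $e=\{u,w\}$ has $df_e/d\lambda=-\kappa f_e(\chi_uz_u+\chi_wz_w)$. It therefore performs the update
$$z_u\leftarrow(1-\kappa f_e\chi_u)\,z_u-\kappa f_e\chi_w\,z_w,\tag{2}$$
simultaneously with the symmetric update at $w$.

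We dominate these derivatives by nonnegative *masses* $m_u$, initially zero.

- An edge $e=\{v,u\}$ deposits mass $f'_e$ on $u$.
- At an ordinary edge $e$, each heavy endpoint sends a $\kappa f_e$ fraction of its mass to the other endpoint. The two transfers are simultaneous.

By (2) and induction, $|z_u|\le m_u$. Moreover, at an edge where $u$ is light, $z_u$ changes by at most the mass that $u$ receives.

Transfers conserve mass, so $\sum_u|z_u|\le M$ by Claim 3.3. Integrating shows that, at every position,
$$\sum_{u\ne v}|x_u^\lambda-x_u^{\lambda'}|\le M|\lambda-\lambda'|.\tag{3}$$
Hence $\Phi^\lambda=\sum_{u\ne v}F(x_u^\lambda)$, evaluated at the final loads, is $(M/D)$-Lipschitz in $\lambda$. We have $\Phi^0=\Phi(S)$ and $0\le\Phi(S')-\Phi^1\le1$. This proves $|\Phi(S)-\Phi(S')|\le W$.

From now on assume $\Phi(S')\le QW$. Every heavy node contributes $1$ to $\Phi^\lambda$. So the number $N$ of nodes that ever become heavy in run $\lambda$ satisfies
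$$N\le\Phi^\lambda\le(Q+1)W\le2(Q+1)M/D.\tag{4}$$

**Claim 3.4.** Let $I$ be the total mass received by nodes while they are light, counting repeated receipts. Then $I\le(H+3)M$.

*Proof.* Divide the mass into *generations*. Deposits have generation $0$. A transfer takes the same fraction of each generation. Mass sent from a heavy node to a light node advances by one generation, and mass sent between heavy nodes keeps its generation. Let $P_g$ be the largest amount of generation $g$ ever held by one node.

We first show that $P_0\le R^2$. A node receives at most one deposit, of size at most $1$. Its holding $y$ of generation $0$ otherwise changes only at ordinary edges where it is heavy. At such an edge, the new holding is at most $(1-\kappa f_e)y+\kappa f_eP_0$. By induction,
$$y\le1+(1-\pi)P_0,$$
where $\pi$ is the product of $1-\kappa f_e$ over these edges so far. Their weights sum to at most $M-2D=(\ln R)/\kappa$. Since $1-b\ge e^{-2b}$ for $0\le b\le1/6$, we get $\pi\ge R^{-2}$. Thus $P_0\le1+(1-R^{-2})P_0$, which gives $P_0\le R^2$.

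Now let $g\ge1$. The ordinary edges at which a given node is light have total weight at most $2D+1$. The total amount of generation $g$ that it receives while light is therefore at most
$$\kappa(2D+1)P_{g-1}\le P_{g-1}/2.\tag{5}$$
Once heavy, it receives generation $g$ only from another heavy node. Both endpoints then send the same fraction, so their new holdings are convex combinations of the old ones. By induction on positions, no holding ever exceeds $P_{g-1}/2$. Thus $P_g\le2^{-g}R^2$ for all $g\geq 0$.

Let $I_g$ be the total mass that enters generation $g$. Then $I\le\sum_gI_g$ and $M\ge I_0\ge I_1\ge\cdots$. Mass enters generation $g\ge1$ at a light node, and it can advance further only if that node later becomes heavy. By (4) and (5),
$$I_{g+1}\le N\,2^{-g}R^2\le2^{H-g}M\qquad(g\ge1).$$
The terms $I_0,\dots,I_{H+1}$ contribute at most $(H+2)M$. The remaining terms contribute at most $M$. ∎

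Let $\mu_u^\lambda$ be the law of the cutoff obtained by comparing $\theta_u$ with the loads in run $\lambda$. The position of $\{v,u\}$ is allowed as a cutoff. At $\lambda=0$ and $\lambda=1$, these laws are $\mu_u^S$ and $\mu_u^{S'}$.

**Claim 3.5.** $\frac12\sum_{u\ne v}\|d\mu_u^\lambda/d\lambda\|_1\le I/D$.

*Proof.* Fix $u$. Let $0=x_0\le x_1\le\dots\le x_d$ be its loads initially and after its successive edges in $S'$. Let $z_0=0,z_1,\dots,z_d$ be their derivatives. The cutoff is at the $i$-th edge with probability $F(x_i)-F(x_{i-1})$, and it is infinite with probability $1-F(x_d)$.

The derivative of $F(x_i)$ is $z_i/D$ if $D<x_i<2D$, and zero otherwise. If no index satisfies this condition, $u$ contributes nothing. Otherwise such indices form an interval $[i_0,i_1]$, and
$$\Big\|\frac{d\mu_u^\lambda}{d\lambda}\Big\|_1=\frac1D\Big(|z_{i_0}|+\sum_{i_0<i\le i_1}|z_i-z_{i-1}|+|z_{i_1}|\Big)\le\frac2D\sum_{i=1}^{i_1}|z_i-z_{i-1}|.$$
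The node is light at each of its first $i_1$ edges. The last sum is therefore at most the mass it receives while light. Summing over $u$ proves the claim. ∎

Take the chain of product distributions at $\lambda=0,1/J,\dots,1$. Claims 3.4 and 3.5 hold for almost every $\lambda$. Integrating, the sum in Definition 3.1 is at most $(H+3)M/D=(2+6\ln R)(H+3)$.

It remains to check compatibility for consecutive values $\lambda,\lambda'$. By (3), their loads differ by at most $\zeta=M/J$. Choose each $\tau_u$ from either support, and let $e=\{u,w\}$ be an edge of $S^\tau$.

Since $e$ precedes $\tau_u$, the load of $u$ just after $e$ is below $2D$ in at least one of the two runs. It is therefore below $2D+\zeta$ in run $\lambda$. The same holds for $w$, so $e$ has weight at least $e^{-2\kappa\zeta}$ in run $\lambda$. Applying the load bound to the last kept edge at $u$ shows that $u$ has at most $(2D+\zeta)e^{2\kappa\zeta}$ kept edges. For large $J$ this is less than $2D+1$, so $S^\tau$ is $2D$-bounded. This completes the proof of Theorem 3.2. ∎

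## 4 From Restricted Privacy to Node Privacy with Small Loss

**Theorem 4.1 (Main theorem).** Let $\varepsilon,\gamma\in(0,1]$ and $\delta,\beta\in(0,1)$. Let $D,T\ge1$ and $k\ge0$ be integers, and put
$$\ell=k+\frac1\varepsilon\ln\frac{2T}{\beta\delta}.$$
In each case below, an online black-box transformation turns any $D'$-restricted $(\varepsilon/B,\ \delta/(8B))$-DP base algorithm $A$ into an algorithm that is $(\varepsilon,\delta)$-node-DP on all length-$T$ streams of the stated type.

1. **(Nearly no loss.)** Streams are insertion-only, $A$ is node-DP, $D'=D+O(\ell/\gamma^2)$, and $B=1+\gamma$.
2. **(No additive slack.)** Streams are insertion-only, $A$ is node-DP, $D'=2D$, and $B=O(\log^2(2+\ell/D))$.
3. **(From edge privacy.)** Streams are insertion-only, $A$ is edge-DP, $D'=D$, and $B=O(D\log^2(2+\ell/D))$.
4. **(Deletions.)** Streams are fully dynamic, $A$ is node-DP, $D'=D+O(\ell\log(2T)/\gamma^2)$, and $B=1+\gamma$.

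**Accuracy.** The transformation runs $A$ once, on a stream of spanning subgraphs of the input graphs. The subgraph at time $t$ contains every edge of $G_t$ whose endpoints have peak degree at most $D$ in $S_{[t]}$. At each step it releases either the output of $A$ or $\bot$. If $S_{[t]}$ is $(D,k)$-bounded, then with probability at least $1-\beta$ it releases all of the first $t$ outputs of $A$.

**Overhead.** In cases 1–3, processing $t$ steps with $n$ nodes and $m$ edge updates takes $O(n+m+t)$ additional time and $O(n)$ additional space. Case 4 takes a further $O(n)$ time per step.

### 4.1 From Drift to Indistinguishability

**Lemma 4.2.** Let $\Pi$ be one of the three projections, with degree bound $D'$ and drift at most $\Gamma$ on $(S,S')$. Let $A$ be $D'$-restricted $(\varepsilon',\delta')$-node-DP, with $\varepsilon'\le1$. Then $A(\Pi(S))\approx_{\varepsilon_1,\delta_1}A(\Pi(S'))$, where
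$$\varepsilon_1=(1+7\Gamma)\varepsilon',\qquad\delta_1=e^{\varepsilon_1}(1+4\Gamma)\delta'.$$

*Proof.* Move along the chain of Definition 3.1, replacing one marginal at a time. Consider a step that replaces the marginal $\mu_u$ by $\nu_u$, and let $\eta=\mathrm{TV}(\mu_u,\nu_u)$. Fix an event $E$. For $c$ in the union of the two supports, let $g(c)$ be the probability that $A(S^\tau)\in E$ when $\tau_u=c$ and the other cutoffs have their current laws.

Fix the other cutoffs. By compatibility, any two such values $c,c'$ give $D'$-bounded streams. By (1), these streams have the common $D'$-bounded neighbor $(S-u)^\tau$. Applying privacy twice and averaging over the other cutoffs gives
$$g(c)\le e^{2\varepsilon'}g(c')+(1+e^{\varepsilon'})\delta'\le(1+7\varepsilon')g(c')+4\delta'.$$
Consequently,
$$\mathbb E_{\nu_u}g-\mathbb E_{\mu_u}g\le\eta(\max g-\min g)\le7\eta\varepsilon'\,\mathbb E_{\mu_u}g+4\eta\delta'.$$
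The same holds with $\mu_u$ and $\nu_u$ exchanged. So the outputs before and after the step are $(7\eta\varepsilon',4\eta\delta')$-indistinguishable. The values $\eta$ sum to at most $\Gamma$.

The last hybrid is $A(S^\tau)$ with $\tau\sim\mu^{S'}$. For each such $\tau$, the streams $(S')^\tau$ and $S^\tau=(S')^\tau-v$ are $D'$-bounded neighbors. One more step, of cost $(\varepsilon',\delta')$, therefore reaches $A(\Pi(S'))$. When the inequalities are chained, the exponents add, and each additive term is multiplied by at most $e^{\varepsilon_1}$. ∎

### 4.2 Testing the Stability Condition

We use the online PTR method of [JSW24] in the following form. Let $q$ be a real-valued function of prefixes. Given $(\varepsilon_0,\delta,\beta)$, set
$$a=\Big\lceil\frac8{\varepsilon_0}\ln\frac{2T}{\beta\delta}\Big\rceil,\qquad Q=k+2a+1.\tag{6}$$
To *guard* an online algorithm $\mathcal B$, run the test of Lemma 2.2 with independent randomness, queries $q_t=q(S_{[t]})$ and threshold $k+a$. Release the outputs of $\mathcal B$ before time $\sigma$, and release $\bot$ from then on.

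**Lemma 4.3.** Let $S=S'-v$. Suppose that $|q(S_{[t]})-q(S'_{[t]})|\le1$ for all $t$. Suppose also that $\mathcal B(S_{[t]})\approx_{\varepsilon_1,\delta_1}\mathcal B(S'_{[t]})$ whenever $q(S'_{[t]})\le Q$. Then the guarded outputs on $S$ and $S'$ are $(\varepsilon_0+\varepsilon_1,\ \delta_1+\delta/2)$-indistinguishable.

Moreover, on any input with $q_1,\dots,q_t\le k$, we have $\Pr[\sigma\le t]\le\beta$.

*Proof.* The variable $Z_t-Z$ is symmetric, and
$$\Pr[Z_t-Z\ge a]\le\Pr[Z_t\ge a/2]+\Pr[-Z\ge a/2]\le e^{-a\varepsilon_0/8}\le\frac{\beta\delta}{2T}.$$
A union bound proves the last statement.

Let $t^*$ be the first time with $q(S'_{[t^*]})>Q$, or $T+1$ if there is none. If $t^*\le T$, both query values at $t^*$ exceed $k+2a$. In either case, $\Pr[\sigma>t^*]\le\delta/2$ on both inputs.

Consider the pair consisting of $\sigma$ and the first $t^*-1$ outputs of $\mathcal B$. By composition, this pair is $(\varepsilon_0+\varepsilon_1,\delta_1)$-indistinguishable between the two inputs. On the event $\sigma\le t^*$, the guarded output is a fixed function of the pair. Writing $O$ for the guarded output, we get
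$$\Pr_S[O\in E]\le\Pr_S[O\in E,\ \sigma\le t^*]+\tfrac\delta2\le e^{\varepsilon_0+\varepsilon_1}\Pr_{S'}[O\in E]+\delta_1+\tfrac\delta2.$$
The reverse inequality follows in the same way. ∎

### 4.3 Privacy and Accuracy of the Transformations

*Proof of Theorem 4.1.*

**Cases 1 and 4.** We use a variant of the distance query of [JSW24]:
$$q(S)=\min\{i\in\mathbb Z_{\ge0}: S\text{ is }(D+i,i)\text{-bounded}\}.$$
Adding a node raises every other peak degree by at most one. Hence $q(S)\le q(S')\le q(S)+1$ when $S=S'-v$. Also, $q\le k$ on $(D,k)$-bounded streams, and $q(S')\le Q$ implies that $S'$ is $(D+Q,Q)$-bounded.

Set $\varepsilon_0=\gamma\varepsilon/4$, so that (6) gives $Q=O(\ell/\gamma)$. Put $D_0=D+Q$. In case 1, let $\Pi$ be the counting projection with $s=\lceil14Q/\gamma\rceil$. In case 4, let it be the hazard projection with $\rho=\gamma/(28Q)$. These choices give the stated values of $D'$. The transformation guards $A\circ\Pi$.

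By Theorem 3.2, the drift is at most $\gamma/14$ on prefixes with $q(S'_{[t]})\le Q$. Lemma 4.2 then gives
$$\varepsilon_1=\frac{1+\gamma/2}{1+\gamma}\,\varepsilon\le\Big(1-\frac\gamma4\Big)\varepsilon,\qquad\delta_1\le e\cdot\frac97\cdot\frac\delta8\le\frac\delta2.$$
Lemma 4.3 yields $(\varepsilon,\delta)$-node-DP and the release probability $1-\beta$. The calculation only required $\delta'\le\delta/8$.

**Case 2.** Apply case 1 as an outer layer, with $\gamma=1$ and failure probability $\beta/2$. Let $\Delta=O(D+\ell)$ be the larger of $2D$ and that layer's degree bound. It suffices to construct an inner algorithm that is $\Delta$-restricted $(\varepsilon/2,\delta/8)$-node-DP.

Let $\Pi$ be the load projection, and take $R,W$ as in Theorem 3.2(3). The inner algorithm guards $A\circ\Pi$, with query $q=\Phi/W$ and test parameters $(\varepsilon/4,\delta/8,\beta/2)$. Thus $Q=O(\ell)$ and $R=O(1+\ell/D)$.

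On $\Delta$-bounded neighbors, Theorem 3.2(3) shows that $q$ has sensitivity at most $1$. It also shows that whenever $q(S'_{[t]})\le Q$, the drift is at most
$$\Gamma=(2+6\ln R)(H+3)=O\big(\log^2(2+\ell/D)\big).$$
Set $B=4(1+7\Gamma)$. Lemma 4.2 gives $\varepsilon_1=\varepsilon/4$ and $\delta_1\le e^{1/4}\delta/32\le\delta/16$. By Lemma 4.3, the inner algorithm has the required privacy.

If an input prefix is $(D,k)$-bounded, so is every possible output of the outer projection on it. Loads never exceed degrees, so the inner queries satisfy $q\le\Phi\le k$. Each of the two tests therefore halts during this prefix with probability at most $\beta/2$.

**Case 3.** Let $B_2$ be the loss in case 2, and set $B=21DB_2$. Two $2D$-bounded node neighbors differ by one node and at most $2D$ edges. By Lemma 2.3, their images under $\Pi_D^{\rm BBDS}$ differ by one node and at most $6D$ edges. Performing deletions before insertions connects these images by at most $7D$ edge-neighbor steps, all through $D$-bounded streams.

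By group privacy, $A\circ\Pi_D^{\rm BBDS}$ is $2D$-restricted $(\varepsilon/B_2,\ \delta/(8B_2))$-node-DP. Apply case 2 to it.

**Retained edges and overhead.** No projection used above discards an edge whose endpoints have peak degree at most $D$ so far. This completes the accuracy statement.

Degrees, loads and $\Phi$ take constant time per edge update. For the query in cases 1 and 4, store the number $c_i$ of nodes with peak degree at least $i$. After each step, increment $q$ while $c_{D+q+1}>q$. The value of $q$ never decreases and never exceeds $n$, so this takes linear time in total. The hazard projection also flips at most $n$ coins per step and deletes the edges of nodes that are cut off. Each such deletion is charged to the insertion of that edge. Finding these edges requires storing the current graph, so case 4 uses $O(n+m)$ space. ∎

## 5 Nearly Optimal Algorithms for Edges, Triangles, Components and Stars

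Recall that $j=1$ for edges and connected components, $j=2$ for triangles, and $j=r$ for $r$-stars, where $r\ge2$ is a constant.

### 5.1 Upper Bounds

**Theorem 5.1.** Let $T\ge2$, $D\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Each of these counts has an $(\varepsilon,\delta)$-node-DP algorithm on insertion-only streams with the following guarantee. With probability at least $1-1/T$, at all times $t$ for which $S_{[t]}$ is $D$-bounded, its error is
$$O\!\left(\frac{D^j\log^2T}{\varepsilon}\cdot\log^2\Big(2+\frac{\log(T/\delta)}{\varepsilon D}\Big)\right).$$

*Proof.* By [JSW24, Lemma 5.4], the sequence of increments of each count has $\ell_1$ sensitivity $O(D^{j-1})$ on $D$-bounded edge neighbors. The binary tree mechanism [DNPR10, CSS11] is therefore $D$-restricted $(\varepsilon/B,0)$-edge-DP with Laplace scale $b=O(D^{j-1}B\log T/\varepsilon)$.

Each of its errors is a sum of $O(\log T)$ independent variables $X\sim\mathrm{Lap}(b)$, and $\mathbb E\,e^{\pm X/(2b)}=4/3$. By Markov's inequality and a union bound, all errors are $O(b\log T)$ with probability at least $1-1/(2T)$. Apply Theorem 4.1(3) with $k=0$ and $\beta=1/(2T)$. ∎

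The corresponding bound in [JSW24] is $O((D^j+\ell^j)\log^{5/2}T/\varepsilon)$. The change from $\log^{5/2}T$ to $\log^2T$ comes from the standard tail bound above, and applies equally to their algorithm. Our improvement is in the dependence on $\ell$.

### 5.2 Lower Bounds

Harrison and Leeman [HL26, Theorem 1] prove the following. Suppose $\varepsilon\le1$, $\delta\le1/T$, and $\varepsilon T$ is at least a sufficiently large constant. Then every $(\varepsilon,\delta)$-DP algorithm for the prefix sums of $T$ bits has worst-case expected maximum error $\Omega(\log^2(\varepsilon T)/\varepsilon)$. We combine this with the reductions of [JSW24, Theorem 5.5].

**Corollary 5.2.** For these parameters and $D\ge\max(2,j)$, suppose an $(\varepsilon,\delta)$-node-DP algorithm for one of the four counts has maximum error at most $\alpha$, with probability at least $1-1/T$, on every $D$-bounded insertion-only stream. Then $\alpha=\Omega(D^j\log^2(\varepsilon T)/\varepsilon)$.

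*Proof.* At step $t$, insert $D$ new nodes. They form a clique for triangle counting and an independent set otherwise. If the $t$-th bit is $1$, also insert a node adjacent to these $D$ nodes. The stream is $D$-bounded, and flipping one bit gives a node neighbor.

At each time, the count is a known affine function of the prefix sum. Its slope has magnitude $D$, $D-1$, $\binom D2$ or $\binom Dr$ for edges, components, triangles and stars, respectively. Invert this function and clip to $[0,T]$, reading $\bot$ as $0$. The result is a private counter with expected maximum error $O(\alpha/D^j)+1$. ∎

For constant $\varepsilon$ and $T^{-O(1)}\le\delta\le1/T$, Theorem 5.1 is thus within a factor of $O((\log\log T)^2)$ of optimal for every $D\ge\max(2,j)$. For constant $D$, the transformation of [JSW24] with the same tree analysis leaves a gap of order $\log^jT$.
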